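\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}

\title{A short geometric proof of the convergence of\\ rank $2r$ iterative least squares in the rank-1 case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\DeclareMathOperator{\Nm}{N}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the main theorem of Bauch, Nadler and Zilber on their matrix
completion algorithm \texttt{R2RILS}: for a fully observed rank-1 matrix, it converges from every
positively correlated initial guess, with an explicit contraction factor below
$\sqrt{1-1/\sqrt2}$. In our proof, the least squares step doubles the tangent of an angle and
the averaging step bisects the new angle. One trigonometric identity then gives both the
sharp global rate and the local rate. Stability to noise follows in a few more lines, and holds
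for any perturbation of small spectral norm.
\end{abstract}

\section{Introduction}

Consider an $m\times n$ matrix $X_0$ of known rank $r$, to be recovered from possibly noisy
values $X_{ij}$ at a set of indices $\Omega\subseteq[m]\times[n]$. For this task,
\citet{bauch2021rank} proposed rank $2r$ iterative least squares, or \texttt{R2RILS}.
In their experiments it completed ill-conditioned matrices from very few entries.
Their convergence theory concerns the model case
\begin{equation}\label{eq:model}
\Omega=[m]\times[n],\qquad X_0=\sigma uv^\top,\qquad \sigma>0,\quad \|u\|=\|v\|=1 .
\end{equation}
Their main result, Theorem~1, determines the exact factor by which each iteration reduces the
error in $(u,v)$, and bounds it by $\sqrt{1-1/\sqrt2}$ times the sine of the larger angular error.
Their Theorems~2 and~3 give the asymptotics of this factor and stability to Gaussian noise.
Throughout, we refer to the arXiv version of their paper.

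The original proof vectorizes the least squares problem, writes down the entries of the
pseudoinverse of an $mn\times(m+n)$ matrix, and checks the four Moore--Penrose conditions.
It then computes the contraction factor as an expression with nested square roots. The upper
bound on this expression is stated without a derivation. The noisy case takes a further
three-stage perturbation analysis. We are not aware of another proof of these theorems.

Related analyses fall into two classes. The first treats Gauss--Newton steps with a closed form,
see \citet{liu2015efficient} for symmetric matrices and \citet{trandinh2016extended} for
rectangular ones. Closest to our work is \citep[Lemma~1]{trandinh2016extended}, which solves the
fully observed least squares problem through its normal equations, and singles out the same
solution that appears in Lemma~\ref{lem:ls} below. The second class gives local guarantees from
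incomplete measurements for relatives of \texttt{R2RILS}, such as \texttt{RISRO}
\citep{luo2020recursive} and \texttt{GNMR} \citep{zilber2022gnmr}. The methods in both classes
update their estimates differently from \texttt{R2RILS}, so their guarantees do not cover the
theorems considered here.

\paragraph{Our Contributions}
We prove all three theorems of \citet{bauch2021rank}, under the same assumptions and with the same
or better constants. The new ingredient is the identity
\[
\sin 2\psi=\sin^2\theta\,\sin\varphi ,
\]
where $\theta$ and $\psi$ are the angular errors before and after an iteration, and
$\tan\varphi=2\tan\theta$. The global rate comes from $\sin\varphi\le1$, and the local rate from
$\sin\varphi\sim2\theta$. The identity also explains the constant $\sqrt{1-1/\sqrt2}$, which arises
as $1/(2\cos\frac\pi8)$. No pseudoinverse is computed, and the nested square roots are never
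estimated or expanded.

Section~\ref{sec:algorithm} recalls the algorithm and describes its geometry.
Section~\ref{sec:theory} states the theorems and contains the whole noise-free proof, which
relies on no outside result. Appendix~\ref{sec:noise} treats noise. It quotes only the standard
tail bound for the norm of a Gaussian matrix.

\section{The \texttt{R2RILS} Algorithm}\label{sec:algorithm}

For a non-zero vector $x$, write $\Nm(x)=x/\|x\|$. Let $X$ be the observed matrix. As in the
original analysis, the initial guess is a pair of unit vectors $u_1\in\mathbb R^m$,
$v_1\in\mathbb R^n$. In the setting \eqref{eq:model}, iteration $t$ takes the following form.

\medskip\noindent
{\bf Step I.} Among all minimizers $(a,b)\in\mathbb R^m\times\mathbb R^n$ of
\begin{equation}\label{eq:step1}
\|u_tb^\top+av_t^\top-X\|_F ,
\end{equation}
let $(\tilde u_t,\tilde v_t)$ be the one with the smallest value of $\|a\|^2+\|b\|^2$.

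\medskip\noindent
{\bf Step II.} Set
\begin{equation}\label{eq:step2}
u_{t+1}=\Nm\big(u_t+\Nm(\tilde u_t)\big),\qquad v_{t+1}=\Nm\big(v_t+\Nm(\tilde v_t)\big).
\end{equation}

\medskip\noindent
{\bf Overshooting and Bisecting.}
\citet{bauch2021rank} motivate Step~II by noting that the errors of $u_t$ and $\tilde u_t$ point
in roughly opposite directions. We turn this observation into an exact relation between angles.
Without noise, the update of $u_t$ stays in the plane of $u_t$ and $u$. Measure angles in this plane
from $u_t$, and let $u$ lie at angle $\theta$. As shown below, $\tilde u_t$ has the direction obtained
from $u$ by halving its component along $u_t$. It therefore lies beyond $u$, at the angle $\varphi$ with
$\tan\varphi=2\tan\theta$. Since the sum of two unit vectors bisects the angle between them,
$u_{t+1}$ lies at angle $\varphi/2$. Describing an iteration on the sphere by a single angle is a
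classical device; see \citet{edelman1998geometry} for such an account of the Rayleigh quotient
iteration.

\section{Theoretical Analysis}\label{sec:theory}

We first solve Step~I, then state the three theorems, and finally deduce the first two from a
lemma in plane geometry. The formula for Step~I is known \citep[Lemma~3]{bauch2021rank}.
Following \citet{trandinh2016extended}, we start from the normal equations.
Minimality of the norm adds just one scalar equation.

\begin{lemma}\label{lem:ls}
For any matrix $X$ and unit vectors $u_t,v_t$,
\begin{equation}\label{eq:ls}
\tilde u_t=\left(I-\tfrac12u_tu_t^\top\right)Xv_t,\qquad
\tilde v_t=\left(I-\tfrac12v_tv_t^\top\right)X^\top u_t .
\end{equation}
\end{lemma}

\begin{proof}
Setting the gradient of the square of \eqref{eq:step1} to zero gives
\begin{equation}\label{eq:normal}
a+(v_t^\top b)\,u_t=Xv_t,\qquad b+(u_t^\top a)\,v_t=X^\top u_t .
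\end{equation}
In particular, $u_t^\top a+v_t^\top b=u_t^\top Xv_t$. Adding a multiple of $(u_t,-v_t)$ to $(a,b)$
leaves \eqref{eq:step1} unchanged, so the shortest minimizer is orthogonal to this vector.
Hence it satisfies $u_t^\top a=v_t^\top b=\frac12u_t^\top Xv_t$, and \eqref{eq:normal} becomes \eqref{eq:ls}.
\end{proof}

To state the theorems, let
\[
\alpha_t=u^\top u_t,\quad \beta_t=v^\top v_t,\quad
\epsilon_t=\sqrt{1-\alpha_t^2},\quad \delta_t=\sqrt{1-\beta_t^2},
\]
and denote the error at iteration $t$ by
\begin{equation}\label{eq:E}
E_t=\sqrt{\|u_t-u\|^2+\|v_t-v\|^2}=\sqrt{2(2-\alpha_t-\beta_t)} .
\end{equation}
We keep the functions $h$ and $r$ of the original paper, and write $\kappa$ for its constant:
\[
h(\epsilon)=\sqrt{1+2\epsilon^2-3\epsilon^4},\quad
r(\epsilon)=\frac{1+\epsilon^2+h(\epsilon)}{\sqrt{2(1+3\epsilon^2+h(\epsilon))}},\quad
\kappa=\sqrt{1-\frac1{\sqrt2}}=\frac1{2\cos\frac\pi8}.
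\]
The two forms of $\kappa\approx0.54$ agree because $4\cos^2\frac\pi8=2+\sqrt2$.

\begin{theorem}\label{thm:main}
Let $X=\sigma uv^\top$ be fully observed, and let $\alpha_1,\beta_1>0$. Then for every $t\ge1$,
$E_{t+1}=R(\epsilon_t,\delta_t)E_t$, where $R(0,0)=0$ and otherwise
\begin{equation}\label{eq:R}
R(\epsilon_t,\delta_t)=
\left[\frac{2-r(\epsilon_t)-r(\delta_t)}{2-\sqrt{1-\epsilon_t^2}-\sqrt{1-\delta_t^2}}\right]^{1/2}
\le\kappa\max\{\epsilon_t,\delta_t\}<\kappa .
\end{equation}
In particular, $(u_t,v_t)\to(u,v)$ and $E_t\le\kappa^{t-1}E_1$.
\end{theorem}

\begin{theorem}\label{thm:local}
In the setting of Theorem~\ref{thm:main}, as $\epsilon_t,\delta_t\to0$,
\[
R(\epsilon_t,\delta_t)=(1+o(1))\sqrt{\epsilon_t^4-\epsilon_t^2\delta_t^2+\delta_t^4},
\]
and the square root is at most $\max\{\epsilon_t^2,\delta_t^2\}$. Moreover, at every iteration
$R(\epsilon_t,\delta_t)\le2\kappa\max\{\epsilon_t^2,\delta_t^2\}$, where $2\kappa<\sqrt2$.
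\end{theorem}

\begin{remark}
\citet{bauch2021rank} call the rate in Theorem~\ref{thm:local} quadratic. As the contraction
factor is itself quadratic in the error, the order of convergence is in fact three.
Indeed, $\epsilon_t,\delta_t\le E_t$ gives $E_{t+1}\le2\kappa E_t^3$.
\end{remark}

\begin{remark}
The fitted matrices $\hat X_t=u_t\tilde v_t^\top+\tilde u_tv_t^\top$ converge as well.
By \eqref{eq:ls}, $X-\hat X_t=(I-u_tu_t^\top)X(I-v_tv_t^\top)$. For $X=\sigma uv^\top$, this
matrix has Frobenius norm $\sigma\epsilon_t\delta_t$.
\end{remark}

The last theorem concerns noise. Part~(ii) is Theorem~3 of \citet{bauch2021rank}, with $2C$ in place
of their $4C$. We write $\|Z\|_2$ for the spectral norm.

\begin{theorem}\label{thm:noise}
Let $X=\sigma uv^\top+Z$ be fully observed, and let $\alpha_1,\beta_1\ge\gamma$ for some
$\gamma\in(0,\frac14]$.
\begin{enumerate}
\item[(i)] If $\nu=\|Z\|_2/\sigma\le\gamma/16$, then for all $t\ge2$,
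\[
E_t\le\sqrt3\,\kappa^{t-2}+\frac{32\,\nu}{1-\kappa}\left(1-\kappa^{t-2}\right).
\]
\item[(ii)] Let $m\le n$, let the entries of $Z$ be i.i.d.\ $\mathcal N(0,\eta^2/n)$, and put
$C=50/(1-\kappa)$. If $\eta/\sigma\le\sqrt2\,\gamma/C$, then with probability at least $1-e^{-n/2}$,
simultaneously for all $t\ge2$,
\[
E_t\le\sqrt3\,\kappa^{t-2}+2C\left(1-\kappa^{t-2}\right)\frac\eta\sigma .
\]
Thus $O(\log(\sigma/\eta))$ iterations reach an error of $O(\eta/\sigma)$.
\end{enumerate}
\end{theorem}

We defer the proof of Theorem~\ref{thm:noise} to Appendix~\ref{sec:noise}.
Theorems~\ref{thm:main} and~\ref{thm:local} rest on the next lemma, in which $p$ stands for the
current estimate and $p^+$ for the next one.

\begin{lemma}\label{lem:angle}
Let $p,u$ be unit vectors with $\alpha=u^\top p>0$, and let $\epsilon=\sqrt{1-\alpha^2}$.
Put $\bar p=\Nm(u-\frac12\alpha p)$ and $p^+=\Nm(p+\bar p)$. Then
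\begin{equation}\label{eq:onestep}
u^\top p^+=r(\epsilon)\ge\frac1{\sqrt2}
\qquad\text{and}\qquad
\|p^+-u\|\le\kappa\,\epsilon\min\{1,2\epsilon\}\,\|p-u\| .
\end{equation}
\end{lemma}

\begin{proof}
If $\epsilon=0$, then $p^+=p=u$ and $r(0)=1$. Otherwise, choose orthonormal coordinates in the plane
of $p$ and $u$ such that $p=(1,0)$ and $u=(\alpha,\epsilon)=(\cos\theta,\sin\theta)$, with
$0<\theta<\frac\pi2$. Setting $s=\sqrt{1+3\epsilon^2}$, we have
\[
\bar p=(\alpha,2\epsilon)/s=(\cos\varphi,\sin\varphi),\qquad
\tan\varphi=2\tan\theta,\qquad \theta<\varphi<\tfrac\pi2 .
\]
Since $\alpha s=h(\epsilon)$,
\[
u^\top p^+=\frac{u^\top(p+\bar p)}{\|p+\bar p\|}
=\frac{\alpha+(1+\epsilon^2)/s}{\sqrt{2+2\alpha/s}}=r(\epsilon).
\]
The bisector $p^+$ lies at angle $\varphi/2$, so the signed angle from $p^+$ to $u$ is
$\psi=\theta-\varphi/2\in(-\frac\pi4,\frac\theta2)$.
Using $2\sin\theta\cos\varphi=\cos\theta\sin\varphi$, we obtain
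\begin{equation}\label{eq:key}
\sin2\psi=2\sin\theta\cos\theta\cos\varphi-(\cos^2\theta-\sin^2\theta)\sin\varphi
=\sin^2\theta\,\sin\varphi .
\end{equation}
The right hand side is positive. Hence $0<\psi<\frac\theta2<\frac\pi4$, and
$u^\top p^+=\cos\psi\ge1/\sqrt2$.

Finally, we pass from angles to chords. As $\|p^+-u\|=2\sin\frac\psi2$ and $\|p-u\|=2\sin\frac\theta2$,
we have $\sin2\psi=2\cos\psi\cos\frac\psi2\,\|p^+-u\|$ and
$\sin^2\theta=\epsilon\cos\frac\theta2\,\|p-u\|$. Thus \eqref{eq:key} reads
\begin{equation}\label{eq:ratio}
\frac{\|p^+-u\|}{\|p-u\|}
=\frac{\cos\frac\theta2}{\cos\psi}\cdot\frac1{2\cos\frac\psi2}\cdot\epsilon\sin\varphi .
\end{equation}
On the right, the first fraction is at most $1$ since $\psi<\frac\theta2$, the second is at most
$\kappa$ since $\psi<\frac\pi4$, and $\sin\varphi=2\epsilon/s\le\min\{1,2\epsilon\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
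Suppose that $\alpha_t,\beta_t>0$, as is the case for $t=1$. By Lemma~\ref{lem:ls},
\[
\tilde u_t=\sigma\beta_t\left(u-\tfrac12\alpha_tu_t\right),\qquad
\tilde v_t=\sigma\alpha_t\left(v-\tfrac12\beta_tv_t\right).
\]
Normalization removes the positive factors $\sigma\beta_t$ and $\sigma\alpha_t$. So the iteration is
the map $p\mapsto p^+$ of Lemma~\ref{lem:angle}, applied to the pairs $(u_t,u)$ and $(v_t,v)$.
Therefore $\alpha_{t+1}=r(\epsilon_t)>0$ and $\beta_{t+1}=r(\delta_t)>0$, and by induction this
holds for all $t$. Eq.~\eqref{eq:E} now gives $E_{t+1}=R(\epsilon_t,\delta_t)E_t$.
Let $\mu_t=\max\{\epsilon_t,\delta_t\}<1$. Squaring the distance bound in \eqref{eq:onestep} and summing
over the two pairs yields
\begin{equation}\label{eq:both}
E_{t+1}\le\kappa\,\mu_t\min\{1,2\mu_t\}\,E_t ,
\end{equation}
which implies \eqref{eq:R}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
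As $\epsilon\to0$, both $\theta$ and $\psi$ tend to $0$, while $\sin\varphi\sim2\epsilon$ and
$\|p-u\|\sim\epsilon$. By \eqref{eq:ratio}, $\|p^+-u\|\sim\epsilon^3$. Hence, for $E_t>0$,
\[
R(\epsilon_t,\delta_t)^2=\frac{E_{t+1}^2}{E_t^2}
\sim\frac{\epsilon_t^6+\delta_t^6}{\epsilon_t^2+\delta_t^2}
=\epsilon_t^4-\epsilon_t^2\delta_t^2+\delta_t^4\le\mu_t^4 .
\]
The bound at every iteration is contained in \eqref{eq:both}.
\end{proof}

\begin{remark}
For $m,n\ge2$, the constant $\kappa$ in Theorem~\ref{thm:main} cannot be lowered.
As $\theta\to\frac\pi2$ we have $\varphi\to\frac\pi2$ and $\psi\to\frac\pi4$, so the ratio
\eqref{eq:ratio} tends to $\kappa$.
\end{remark}

\appendix

\section{Proof of Theorem~\ref{thm:noise}}\label{sec:noise}

Like \citet{bauch2021rank}, we compare a noisy iteration with a noise-free one that starts at the
same point $(u_t,v_t)$. Quantities of the latter carry a superscript $0$. We replace their orthogonal
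decompositions by two uses of a classical inequality \citep{massera1958linear}: for non-zero $x,y$,
\begin{equation}\label{eq:MS}
\|\Nm(x)-\Nm(y)\|\le\left\|\frac x{\|x\|}-\frac x{\|y\|}\right\|+\frac{\|x-y\|}{\|y\|}
=\frac{\big|\|y\|-\|x\|\big|+\|x-y\|}{\|y\|}\le\frac{2\|x-y\|}{\|y\|}.
\end{equation}

\begin{lemma}\label{lem:perturb}
Suppose that $\alpha_t,\beta_t\ge c>0$ and $\nu\le c/16$. Then $(u_{t+1},v_{t+1})$ is well defined,
and both $\|u_{t+1}-u^0_{t+1}\|$ and $\|v_{t+1}-v^0_{t+1}\|$ are at most $4\sqrt2\,\nu/c$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
(i) Suppose that $\alpha_t,\beta_t\ge\gamma$. Lemma~\ref{lem:angle} gives
$u^\top u^0_{t+1}\ge1/\sqrt2$. By Lemma~\ref{lem:perturb} with $c=\gamma$,
\[
\alpha_{t+1}\ge\frac1{\sqrt2}-\frac{\sqrt2}4>\frac14\ge\gamma ,
\]
and likewise for $\beta_{t+1}$. By induction, $\alpha_t,\beta_t\ge\frac14$ for all $t\ge2$.
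In particular, $E_2\le\sqrt3$ by \eqref{eq:E}. For $t\ge2$ we may thus take $c=\frac14$ in
Lemma~\ref{lem:perturb}. Together with Theorem~\ref{thm:main}, applied to the noise-free iteration
from $(u_t,v_t)$, this gives
\[
E_{t+1}\le E^0_{t+1}+\sqrt2\cdot16\sqrt2\,\nu\le\kappa E_t+32\nu .
\]
Summing the geometric series proves (i).

(ii) An $m\times n$ matrix $G$ with i.i.d.\ $\mathcal N(0,1)$ entries satisfies
$\mathbb P[\|G\|_2>\sqrt m+\sqrt n+\tau]\le e^{-\tau^2/2}$ for all $\tau\ge0$
\citep[Theorem~II.13]{davidson2001local}. Taking $\tau=\sqrt n$ shows that $\nu\le3\eta/\sigma$ with
probability at least $1-e^{-n/2}$. Since $\kappa>\frac12$, we have $C>100$, so on this event
$\nu\le3\sqrt2\,\gamma/100<\gamma/16$. Part (i) applies, and
$32\nu/(1-\kappa)\le\frac{96}{50}\,C\eta/\sigma\le2C\eta/\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
By symmetry it suffices to treat $u_{t+1}$. The symmetric matrix $M=I-\frac12u_tu_t^\top$ has its
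eigenvalues in $[\frac12,1]$. By Lemma~\ref{lem:ls}, $\tilde u_t^0=\sigma\beta_tMu$ and
$\tilde u_t-\tilde u_t^0=MZv_t$. Hence $\|\tilde u_t^0\|\ge\sigma c/2$ and
$\|\tilde u_t-\tilde u_t^0\|\le\sigma\nu<\sigma c/2$. So $\tilde u_t\ne0$, and by \eqref{eq:MS},
\[
\|\Nm(\tilde u_t)-\Nm(\tilde u_t^0)\|\le4\nu/c\le\tfrac14 .
\]
Next, $u_t^\top\tilde u_t^0=\frac12\sigma\alpha_t\beta_t>0$, so $\|u_t+\Nm(\tilde u_t^0)\|\ge\sqrt2$.
It follows that $u_t+\Nm(\tilde u_t)\ne0$. Applying \eqref{eq:MS} to these two sums gives
$\|u_{t+1}-u_{t+1}^0\|\le\frac2{\sqrt2}\cdot\frac{4\nu}c=4\sqrt2\,\nu/c$.
\end{proof}

\end{document}
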